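\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{The Ehrlich--Aberth iteration started on circles and ellipses:\\ transient, convergence and failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The total-step Ehrlich--Aberth iteration is analyzed from its customary starting points, on one circle or ellipse. For an arbitrary polynomial and a large enough starting curve, the approximations are shown to follow the lemniscates at an explicit rate, down to an explicit margin from the outermost critical one. For a class of perturbed Faber polynomials of large degree, under conditions on the starting curve and phase, convergence is proved and the length of the transient is determined up to an additive constant. Finally, for every prescribed circle or ellipse and every large enough degree, the iteration is shown to fail on an open set of polynomials whose zeros are well separated and enclosed by the curve. This last result uses a known computer-certified attracting cycle of degree seven, and it carries over to complex T-palindromic eigenproblems.
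\end{abstract}

\end{frontmatter}

\section{Introduction}

The Ehrlich--Aberth method \cite{aberth,ehrlich} approximates all the zeros of a polynomial at once. It is the engine of the package MPSolve \cite{BF} and of several solvers for polynomial eigenproblems \cite{BN,GN}. For a monic polynomial $p$ of degree $N$, one \emph{sweep} of the total-step (Jacobi) iteration is
\begin{equation}\label{EA}
z_j^+=z_j-\frac1{F_j},\qquad F_j=\frac{p'(z_j)}{p(z_j)}-\sum_{l\ne j}\frac1{z_j-z_l},
\end{equation}
where $1/F_j=0$ if $p(z_j)=0$. The customary starting points have the form
\begin{equation}\label{start}
z_j^{(0)}=\sigma(\xi_0\omega^j),\qquad \omega=e^{2\pi i/N},\qquad \sigma(\xi)=\xi+O(1)\ \text{ as }\xi\to\infty .
\end{equation}
Aberth's choice is a circle about the centroid of the zeros, with $\arg\xi_0=\pi/(2N)$. For T-palindromic matrix polynomials, Gemignani and Noferini \cite{GN} work in the Dickson variable $\lambda+\lambda^{-1}$ and use the ellipses given by $\sigma(\xi)=\xi+\xi^{-1}$. In their experiments, approximations started on a circle move along regular curves and need a number of sweeps of order $N$, while well placed ellipses need only a few. They note that the good global behavior of the method has no theoretical support, and \cite{BN} records this as an open problem.

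The convergence theorems that we know of for general $N$ require approximations that are already close to the zeros; see \cite{proinov} and its references. There is no counterpart of the theory of starting points for Newton's method \cite{HSS}. On the negative side, the Weierstrass method has attracting cycles \cite{RSS}, and \eqref{EA} has diverging orbits \cite{reinke}. Recently Grabbel, Srkalovic and Schleicher \cite{GSS} found an attracting cycle of \eqref{EA} in degree seven. It attracts a tiny neighborhood of a special vector, so its existence does not tell whether the method can fail from the points \eqref{start}.

The contribution of this paper is an analysis of the unmodified iteration from these points. Put
\[
s=N\log\frac{N+1}{N-1}=2+O(N^{-2}).
\]
\begin{enumerate}
\item For \emph{every} polynomial and a large enough starting curve, the approximations follow the lemniscates $|p|=\mathrm{const}$. After $t$ sweeps each $\log p(z_j)$ has decreased by $ts$, up to an error that does not accumulate. This lasts down to an explicit margin from the largest critical value, and the constants are absolute (Theorem \ref{t1}). In particular, a circle that exceeds the zeros by a large enough constant factor always costs at least of order $N^2$ Newton corrections.
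\item For a class of perturbed Faber polynomials of an analytic curve, of large degree, the iteration converges from a level curve or a large centered circle, provided the starting phase lies in an explicit range. The transient lasts $(N/s)\log|\xi_0|+O(1)$ sweeps when the curve has capacity one (Theorem \ref{t2}).
\item For every prescribed circle or ellipse, every large enough $N$ and every phase, the iteration fails on an open set of polynomials. Their zeros lie inside the starting curve and are at mutual distance at least of order $1/N$ (Theorem \ref{t3}). Hence the customary start does not give convergence for almost every input.
\end{enumerate}
The third result uses the cycle of \cite{GSS}, which is certified by interval arithmetic; the first two are independent of it. All of them concern exact arithmetic, the total-step form and a single starting curve. Gauss--Seidel updating and starting points on several curves, which are used in the codes of \cite{BF,GN}, are not covered.

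The key observation is that, in a conformal coordinate, the interaction between the approximations splits into two parts. One is an averaging operator, and the other is the Grunsky kernel of a univalent function. The use of univalent branches of $p^{-1}$ in root-finding goes back to Smale \cite{smale}; see also the path-lifting methods of \cite{KMS}. Those methods follow the curves $\arg p=\mathrm{const}$ by design, whereas \eqref{EA} turns out to do so by itself. We also use shrinking analytic norms, as in the Cauchy--Kovalevskaya theorem \cite{nirenberg}, and the fact that a converged approximation cancels its zero, which is exploited in \cite{GSS,reinke,RSS}.

Section \ref{pre} collects the preliminaries. The three theorems are proved in Sections \ref{lem}, \ref{conv} and \ref{fail}, and they are applied to palindromic polynomials in Section \ref{pal}. Section \ref{end} lists some open questions.

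\section{Theoretical preliminaries on conformal coordinates}\label{pre}

Indices are taken modulo $N$, and $|l|$ is the distance of an index $l$ from $N\mathbb Z$. We write $W=N\log\xi_0$ and $W_t=W-ts$. The iteration \eqref{EA} commutes with affine changes of $z$.

A \emph{chart} is a univalent function $\psi$ on $|\xi|>e^{a/N}$ with a simple pole at infinity. We put $\Psi(w)=\psi(e^{w/N})$ for $\re w>a$ and write $z_j=\Psi(w_j)$, with $w_j$ defined modulo $2\pi iN$. Equally spaced values of $\xi$ correspond to a lattice $w+2\pi ij$.

The Grunsky coefficients of $\psi$ are defined by
\[
\log\frac{\psi(\xi)-\psi(\eta)}{\xi-\eta}=\mathrm{const}-\sum_{m,n\ge1}b_{mn}\xi^{-m}\eta^{-n}.
\]
For $a=0$, the Grunsky inequality \cite[Chapter 3]{pom} states that the matrix $(\sqrt{mn}\,b_{mn})$ has norm at most $1$ on $\ell^2$. Let
\[
\kappa(u)=\frac1{2N}\coth\frac u{2N},\qquad K(u,v)=\frac1N\sum_{m,n}m\,b_{mn}e^{-(mu+nv)/N},\qquad B=\partial_vK .
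\]
Note that $\sum_{l\ne0}\kappa(2\pi il)=0$. Differentiation gives
\begin{equation}\label{split}
\frac{\Psi'(u)}{\Psi(u)-\Psi(v)}=\kappa(u-v)+\frac1{2N}+K(u,v),\qquad \frac{\Psi''(u)}{2\Psi'(u)}=\frac1{2N}+K(u,u).
\end{equation}
With $P=p\circ\Psi$, it follows that
\begin{equation}\label{G}
G_j:=\Psi'(w_j)F_j-\frac{\Psi''(w_j)}{2\Psi'(w_j)}=\widetilde G_j-\sum_lK(w_j,w_l),
\end{equation}
where
\[
\widetilde G_j=\frac{P'(w_j)}{P(w_j)}-\frac12-\sum_{l\ne j}\kappa(w_j-w_l).
\]
Moreover, $z_j^+=\Psi(w_j-H)$ whenever $H$ solves
\begin{equation}\label{step}
\kappa(H)+K(w_j,w_j-H)-K(w_j,w_j)=G_j .
\end{equation}

We shall often use the Schwarz lemma in the following form. If $f$ is a power series in $e^{-w/N}$ without terms of order less than $N$, then
\begin{equation}\label{schwarz}
|f|\le M\ \text{ on }\re w>x\quad\Longrightarrow\quad |f(w)|\le Me^{-(\re w-x)} .
\end{equation}
This applies to $2\pi i$-periodic functions that vanish at $+\infty$. The next lemma is stated for $a=0$; in general, real parts are measured from $a$.

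\begin{lemma}\label{grunsky}
Let $\re u\ge1$ and $\re v\ge1$. Then
\[
|K(u,v)|\le\frac{\sqrt{\log 2N}}{\re u},\qquad |B(u,v)|\le\frac1{4\re u\re v},
\]
and $|\sum_lK(u,v+2\pi il)|\le CN^2e^{-\re v}$. If $\re w_j\ge x\ge1$ and the numbers $\im w_j$ are at least $1$ apart modulo $2\pi N$, then the matrix $(B(w_j,w_l))$ has spectral norm at most $C/x$. Here $C$ is absolute.
\end{lemma}
\emph{Proof.} The vector $V(u)=(\sqrt m\,e^{-mu/N}/N)_{m\ge1}$ satisfies
\[
V(u)^*V(v)=\Big(2N\sinh\frac{\bar u+v}{2N}\Big)^{-2},
\]
so $\|V(u)\|_2\le1/(2\re u)$. Also $\sum_ne^{-2n/N}/n\le\log2N$. The Grunsky inequality gives the first two bounds, and \eqref{schwarz} gives the third. The Grunsky inequality also bounds the norm of $(B(w_j,w_l))$ by that of the Gram matrix of the $V(w_j)$. The entries of the latter are at most $C/(x^2+y_{jl}^2)$, where $y_{jl}$ is the distance of $\im(w_j-w_l)$ from $2\pi N\mathbb Z$. Its row sums are therefore at most $C/x$. $\Box$

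\medskip
The terms containing $\kappa$ are described by an averaging operator. Put $\beta=4N^2/(N^2-1)$ and
\[
(Au)_j=\sum_l\alpha_lu_{j+l},\qquad \alpha_0=\frac23,\qquad \alpha_l=\beta\kappa'(2\pi il)=\frac1{(N^2-1)\sin^2(\pi l/N)}\quad(l\ne0).
\]
We recall the identities
\[
\sum_{l\ne0}\frac1{\sin^2(\pi l/N)}=\frac{N^2-1}3,\qquad \sum_{l\ne0}\frac{\sin^2(\pi lm/N)}{\sin^2(\pi l/N)}=m(N-m)\quad(0\le m\le N).
\]
They show that $A$ is symmetric and stochastic, and that its eigenvalue on the vectors $(\omega^{\pm mj})_j$ is $1-\frac\beta2\theta(1-\theta)$, where $\theta=m/N\in[0,1]$. For functions we set $Af(w)=\sum_l\alpha_lf(w+2\pi il)$. If $f$ is a power series in $e^{-w/N}$, it follows that
\begin{equation}\label{alias}
Af-f-\tfrac\beta2(f'+f'')\quad\text{has no terms of order less than }N .
\end{equation}

\begin{lemma}\label{max}
Let $\mathcal N_j(u)=\sum_{l\ne0}|u_j-u_{j+l}|^2|l|^{-5/2}$. If $\|u\|_\infty\le1$, then $|(Au-u)_j|^2=O(\mathcal N_j(u))$ and
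\[
-\sum_{l\ne j}\kappa\big(2\pi i(j-l)+u_j-u_l\big)=\beta^{-1}(Au-u)_j+O(\mathcal N_j(u)).
\]
Moreover, for every $C$ there is $c>0$, independent of $N$, such that $\|u\|_\infty\le c$ implies $|(Au)_j|+C\mathcal N_j(u)\le\|u\|_\infty$.
\end{lemma}
\emph{Proof.} Since $\alpha_l\asymp|l|^{-2}$, the first claim follows from the Cauchy--Schwarz inequality. The second holds because $\kappa''=O(|l|^{-3})$ within distance $2$ of $2\pi il$. Finally,
\[
|(Au)_j|^2=\sum_l\alpha_l|u_{j+l}|^2-\frac12\sum_{l,l'}\alpha_l\alpha_{l'}|u_{j+l}-u_{j+l'}|^2\le\|u\|_\infty^2-c'\mathcal N_j(u),
\]
where we keep only the terms with $l=0$ or $l'=0$. Hence, for $u\ne0$, we have $|(Au)_j|\le\|u\|_\infty-c'\mathcal N_j(u)/(2\|u\|_\infty)$. $\Box$

\medskip
Near the zeros $\zeta_j$ of $p$ we shall use the standard identity
\begin{equation}\label{local}
z_j^+-\zeta_j=\frac{(z_j-\zeta_j)^2S_j}{1+(z_j-\zeta_j)S_j},\qquad S_j=\sum_{l\ne j}\Big(\frac1{z_j-\zeta_l}-\frac1{z_j-z_l}\Big).
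\end{equation}

\section{Motion of the approximations along the lemniscates}\label{lem}

Suppose that the critical values of $p$ have modulus at most $\varrho^N$, where $\varrho>0$. Then $\Phi(z)=p(z)^{1/N}=z+O(1)$ maps $\{|p|>\varrho^N\}$ conformally onto $\{|\xi|>\varrho\}$. For $p=z^N$ it is well known that a sweep contracts a regular polygon by the factor $(N-1)/(N+1)$. In the coordinate $\Phi$, every polynomial obeys the same law.

\begin{theorem}\label{t1}
There is an absolute constant $C_0$ with the following property. Let $p$ be monic of degree $N\ge2$, let $\varrho$ be as above, and let $|\xi_0|>\varrho$. Suppose that $\sigma$ is holomorphic for $|\xi|>\sqrt{\varrho|\xi_0|}$ and that there
\[
\big|\log\big(p(\sigma(\xi))/\xi^N\big)\big|\le\Delta,
\]
for a holomorphic branch vanishing at infinity. Put $x_t=N\log(|\xi_0|/\varrho)-ts$. As long as $x_t\ge C_0(\log N+\Delta)$, the iterates \eqref{EA}--\eqref{start} are defined and
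\[
\Phi(z_j^{(t)})=\Big(\frac{N-1}{N+1}\Big)^t\xi_0\,\omega^j\,e^{\varepsilon_{j,t}/N},\qquad|\varepsilon_{j,t}|\le3\Delta+\frac{C_0}{x_t}.
\]
\end{theorem}
\emph{Proof.} We may assume that $\varrho=1$. We use the chart $\psi=\Phi^{-1}$, so that $P(w)=e^w$. The constants $C$ below are absolute, and $C_0$ is chosen large in terms of them.

The inverse function $\kappa^{-1}(g)=N\log\frac{2Ng+1}{2Ng-1}$ and its derivative are bounded on $|g-\frac12|\le\frac15$, uniformly in $N$. At $g=\frac12$ their values are $s$ and $-\beta$. By Lemma \ref{grunsky} and the contraction principle, \eqref{step} with $(w_j,G_j)=(u,g)$ has a holomorphic solution
\begin{equation}\label{H}
H(u,g)=\kappa^{-1}(g)+O\big((\re u)^{-2}\big),\qquad \re u\ge C,\quad|g-\tfrac12|\le\tfrac18 .
\end{equation}

\emph{Step 1: an auxiliary recursion.} Let $f_0(w)=\log(p(\sigma(e^{w/N}))e^{-w})$ for $\re w>x_0/2$, so that $\sigma(e^{w/N})=\Psi(w+f_0(w))$. Put
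\[
\mathcal G(a,b)=1-\frac1{2(1+a)}+\frac b{2(1+a)^2},
\]
and define bounded $2\pi iN$-periodic functions by
\begin{equation}\label{rec}
\begin{aligned}
f_{t+1}(w-s)&=Af_t(w)+\mathcal R_t(w),\\
\mathcal R_t&=s-H\big(w+f_t,\mathcal G(f_t',f_t'')\big)-\tfrac\beta2(f_t'+f_t'').
\end{aligned}
\end{equation}
By \eqref{H}, $\mathcal R_t=\mathcal Q(f_t',f_t'')+\mathcal E(w+f_t,f_t',f_t'')$. Here $\mathcal Q$ and $\mathcal E$ are holomorphic for $(a,b)$ in a fixed neighborhood of $0$, with $\mathcal Q(a,b)=O(|a|^2+|b|^2)$ and $\mathcal E(u,a,b)=O((\re u)^{-2})$.

Consider the norms
\[
\|f\|_{x,\rho}=\sum_{n\ge0}\frac{\rho^n}{n!}\sup_{\re w\ge x}|f^{(n)}(w)| .
\]
They are submultiplicative, $A$ does not increase them, and $\|f\|_{x,\rho+h}=\sum_nh^n\|f^{(n)}\|_{x,\rho}/n!$. A function of finite norm extends to $\re w>x-\rho$ and is bounded there by its norm. Put
\[
\mu_t=\|f_t\|_{x_t,x_t/4},\qquad\nu_t=\|f_t'\|_{x_t,x_t/4}.
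\]
Cauchy's estimates give $\mu_0\le2\Delta$ and $\nu_0\le8\Delta/x_0$.

Suppose that $\mu_t\le x_t/8$ and that $\nu_t$ is below a small absolute constant. Write $x=x_t$ and $\|\cdot\|=\|\cdot\|_{x_t,x_{t+1}/4}$. Since $s\ge2$,
\begin{equation}\label{gain}
\|f_t'\|+\tfrac12\|f_t''\|+\tfrac18\|f_t'''\|\le\nu_t .
\end{equation}
Expand $\mathcal Q(a,b)$, $\mathcal E(w+y,a,b)$ and their first derivatives in powers of $y,a,b$, for $|y|\le x/4$. Cauchy's estimates bound the coefficients on $\re w>x/2$, and a function bounded by $M$ there has norm at most $2M$. Substituting $f_t,f_t',f_t''$ in these series gives
\[
\|\mathcal R_t\|\le C(\nu_t^2+x^{-2}),\qquad\|\mathcal R_t'\|\le C(\nu_t+x^{-2})\big(\|f_t''\|+\|f_t'''\|\big)+Cx^{-3}.
\]
The terms with $f_t''$ and $f_t'''$ are absorbed by \eqref{gain}. Hence $\nu_{t+1}\le\nu_t+Cx_t^{-3}$ and $\mu_{t+1}\le\mu_t+C(\nu_t^2+x_t^{-2})$. Since $t\le x_0/2$ and $\Delta\le x_0/C_0$, summation yields
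\begin{equation}\label{munu}
\nu_t\le8\Delta/x_0+Cx_t^{-2},\qquad\mu_t\le3\Delta+C/x_t .
\end{equation}
This closes the induction as long as $x_t\ge C_0(\log N+\Delta)$.

\emph{Step 2: the recursion gives an approximate orbit.} Let $E_t(w)=w+f_t(w)$ and $\hat w_j^{(t)}=E_t(W_t+2\pi ij)$. On $\re w>3x/4$ we have $|E_t'-1|<1$. So $E_t$ is injective there, and $\Psi\circ E_t$ comes from a chart. In that chart the points $\Psi(\hat w_j^{(t)})$ form an exact lattice. Writing \eqref{G} in both charts and using Lemma \ref{grunsky}, we find at $W_t+2\pi ij$ that
\[
E_t'\,G_j-\frac{E_t''}{2E_t'}=E_t'-\frac12+O(N^2e^{-x/4}).
\]
That is, $G_j=\mathcal G(f_t',f_t'')+O(N^2e^{-x/4})$. By \eqref{alias} and \eqref{schwarz},
\[
Af_t=f_t+\tfrac\beta2(f_t'+f_t'')+O(xe^{-x/4})\qquad\text{on }\re w=x .
\]
In view of \eqref{rec}, one sweep maps $\hat w^{(t)}$ to $\hat w^{(t+1)}$ up to an error of Euclidean norm at most $CN^3e^{-x/5}$.

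\emph{Step 3: stability.} Consider the Euclidean ball of radius $1/(Nx)$ about $\hat w^{(t)}$, and let $\Sigma(u)=\sum_lK(u,w_l)$ for $\re u\ge x/2$. The function $w\mapsto\sum_lK(u,E_t(w+2\pi il))$ is $2\pi i$-periodic and vanishes at $+\infty$. So $\Sigma=O(N^2e^{-x/4})$ at the center of the ball, by \eqref{schwarz}. The bound on $B$ then gives $\Sigma=O(1/x)$ throughout the ball, and hence $\Sigma'(w_j)=O(1/x)$. In the ball we also have
\[
\kappa'(w_j-w_l)=\beta^{-1}\alpha_{j-l}\big(1+O(\nu_t+1/x)\big).
\]
By \eqref{G} and the last part of Lemma \ref{grunsky}, the Jacobian of $(G_j)$ is $\beta^{-1}(A-I)+O(\nu_t+1/x)$ in the spectral norm. Also $G_j=\frac12+O(\nu_t+1/x)$. By \eqref{H}, the Jacobian of a sweep is $A+O(\nu_t+1/x)$, and so it has norm at most $1.2$.

The distance $r_t=\|w^{(t)}-\hat w^{(t)}\|_2$ thus satisfies $r_0=0$ and
\[
r_{t+1}\le1.2\,r_t+CN^3e^{-x_t/5}\qquad\text{whenever }r_t\le1/(Nx_t).
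\]
The last term grows by the factor $e^{s/5}>1.4$ at each sweep. By induction, $r_t\le C'N^3e^{-x_t/5}\le1/(Nx_t)$. Together with \eqref{munu}, this proves the theorem. $\Box$

\medskip
For a circle of radius $R\ge16\varrho$ about the centroid one may take $\Delta=4N\varrho/R$, because the zeros lie within $2\varrho$ of the centroid \cite[Chapter 1]{pom}. So for $R\ge16N\varrho$ the theorem follows the iteration until the residuals $|p(z_j)|$ are only a fixed power of $N$ above $\varrho^N$. For smaller circles it still gives a lower bound on the cost.

\begin{corollary}\label{lower}
There is an absolute constant $C_1$ such that, if the zeros lie in $|z|\le r$ and $z_j^{(0)}=\xi_0\omega^j$, then $|z_j^{(t)}|\ge2r$ for all $j$ and all $0\le t\le(N/s)\log(|\xi_0|/(C_1r))$.
\end{corollary}
\emph{Proof.} Take $\varrho=2r$, $\Delta=N$ and $C_1=2e^{2C_0}$. Then $x_t\ge2C_0N$, and Theorem \ref{t1} gives $|z_j^{(t)}|+r\ge|\Phi(z_j^{(t)})|\ge3r$. $\Box$

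\begin{remark}
\rm
The proof also identifies the limiting motion. In Corollary \ref{lower} let $r=1/2$, keep $|\xi_0|$ fixed, and let the normalized counting measures of the zeros tend to $\mu$ as $N\to\infty$. The functions $V_N(t/N,u)=E_t(Nu-ts)/N$ are uniformly Lipschitz on $\re u>\log|\xi_0|-1$, and $f_t''=O(1/N)$ there. By \eqref{rec} and \eqref{alias}, each limit point $V(\tau,u)$ solves
\[
V_\tau=-\frac{2V_u}{2V_u-1},\qquad V(0,u)=\int\log(e^u-\zeta)\,d\mu(\zeta).
\]
The coefficients of $V-u$ in powers of $e^{-u}$ satisfy a triangular system of differential equations, so the limit is unique. Hence $\log\Phi(z_j^{(t)})=V(t/N,\log(\xi_0\omega^j))+o(1)$ modulo $2\pi i$. The equation is solved by characteristics: $V_u$ keeps its initial value $v$ along the line $u=u_0-2\tau/(2v-1)^2$.
\end{remark}

\section{Convergence for zeros near an analytic curve}\label{conv}

To follow the iteration through its last $O(\log N)$ sweeps we need some regularity. Put
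\[
\delta=N^{-2/3},\qquad d=N\delta=N^{1/3}.
\]
A chart $\psi(\xi)=\xi+O(1)$, possibly depending on $N$, is called \emph{regular} if it is univalent and bi-Lipschitz on $|\xi|>e^{-\delta}$, with a constant independent of $N$. From now on, $o(1)$ refers to $N\to\infty$ with the auxiliary constants fixed, and it is uniform in $j$ and $\xi_0$.

The Faber polynomials of $\psi$ are the monic polynomials $\phi_m$ such that $\phi_m(\psi(\xi))=\xi^m+m\sum_nb_{mn}\xi^{-n}$ \cite[Chapter 3]{pom}. For a regular chart the Grunsky inequality gives $\sqrt{mn}\,|b_{mn}|\le e^{-\delta(m+n)}$. Hence, for fixed $c>0$,
\begin{equation}\label{faber}
\phi_m(\Psi(w))=e^{mw/N}+O(N^2e^{-cd}),\qquad cN\le m\le N,\quad\re w\ge-d/2 .
\end{equation}

\begin{lemma}\label{reduce}
In a regular chart, let $w_j=\Theta+2\pi ij+O(1)$ with $|\re\Theta|\le\log^2N$. Then $\Psi'(w_j)F_j=\widetilde G_j+o(1)$. If $\widetilde G_j$ is bounded away from $0$, then $w_j^+=w_j-1/\widetilde G_j+O(1/d)$.
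\end{lemma}
\emph{Proof.} Let $|\re u|,|\re v|\le d/2$ and $|\im(u-v)|\le\pi N$. Lemma \ref{grunsky} gives $K=o(1)$ and $B=O(d^{-2})$. Differentiating \eqref{split} in $v$ and using the bi-Lipschitz property gives $B=O(|u-v|^{-2})$. Therefore
\[
\sum_lK(w_j,w_l)=\sum_lK(w_j,\Theta+2\pi il)+O\Big(\sum_l\frac1{d^2+|l|^2}\Big)=O(1/d),
\]
again by Lemma \ref{grunsky}. The first claim follows from \eqref{split} and \eqref{G}. For bounded $H$ the left side of \eqref{step} is $1/H+O(|H|d^{-2})$, which gives the second. $\Box$

\begin{lemma}\label{entry}
Fix $X\ge0$, and fix $\eta>0$ below a small absolute constant. In a regular chart, suppose that $P(w)=e^{w+g(w)}$ with $g(+\infty)=0$ and $|g|\le\eta$ on $\re w>X$. Suppose also that either $\sigma=\psi$, or else $\re W\ge\log^2N$ and $|\log(p(\sigma(\xi))/\xi^N)|\le\eta$ for $|\xi|>|\xi_0|^{1/2}$. Then, as long as $\re W_t\ge X+5$,
\[
|w_j^{(t)}-W_t-2\pi ij|\le C\eta+o(1),
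\]
where $C$ does not depend on $X$ or $\eta$.
\end{lemma}
\emph{Proof.} Since $1+g'\ne0$ on $\re w\ge X+1$, the maximum principle bounds the critical values of $p$ by $e^{X+2}$. Moreover, $N\log\Phi(\Psi(w))=w+g(w)$. Theorem \ref{t1}, with $\varrho^N=e^{X+2}$ and $\Delta=\eta$, proves the claim up to the first time at which $\re W_t\le2C_0\log N$. If that time is $0$, then $\sigma=\psi$ and the claim is trivial there.

For the remaining $O(\log N)$ sweeps put $x=\re W_t-X$ and $u_j=w_j-W_t-2\pi ij$. Let $g_j$ and $g_j'$ be the values of $g$ and $g'$ at $W_t+2\pi ij$. Near these points $g'=O(\eta/x)$ and $g''=O(\eta/x^2)$. While $u$ is small, Lemmas \ref{max} and \ref{reduce} give
\[
u_j^+=(Au)_j+4g_j'+O\big(\mathcal N_j(u)+\eta x^{-2}+1/d\big).
\]
Up to errors $O(\eta x^{-2}+N^{-2})$, we have $g(w-s)=g-2g'$ and, by \eqref{alias} and \eqref{schwarz}, $Ag=g+2g'$. So the terms in $g'$ cancel for $v_j=u_j+g_j$, and
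\[
v_j^+=(Av)_j+O\big(\mathcal N_j(u)+\eta x^{-2}+1/d\big).
\]
From $|g_j-g_{j+l}|\le C\eta\min(1,|l|/x)$ we get $\mathcal N_j(u)\le2\mathcal N_j(v)+C\eta^2x^{-3/2}$. The last part of Lemma \ref{max} now yields
\[
\|v^+\|_\infty\le\|v\|_\infty+C\eta x^{-3/2}+O(1/d).
\]
Summing over the sweeps shows that $u$ stays small and proves the claim. $\Box$

\medskip
Near the zeros, the motion of a lattice is governed by the map
\[
T(w)=w-2\tanh(w/2),\qquad T'(w)=\tanh^2(w/2).
\]
Indeed, if $P=e^w-1$ and $w_j=w+2\pi ij$, then $\widetilde G_j=\frac12\coth(w/2)$. We have
\[
\im T(x+iy)=y-\frac{2\sin y}{\cosh x+\cos y}.
\]
For $0\le y\le2.2$ the fraction lies between $0$ and $2\tan(y/2)\le2y$. So $T$ does not increase $|\im w|$ in the strip $|\im w|<2.2$. Since $T(0)=T'(0)=0$, the Schwarz lemma shows that $T^n\to0$ locally uniformly in this strip.

\begin{theorem}\label{t2}
Let $\Gamma$ be an analytic Jordan curve, scaled so that $\psi(\xi)=\xi+O(1)$ maps $|\xi|>1$ conformally onto its exterior. Let $h$ be a polynomial without zeros on $\Gamma$. There are $\varepsilon,C,N_0>0$, depending only on $\Gamma$ and $h$, with the following property. Let $N\ge N_0$ and
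\[
p=\phi_N-h+r,\qquad\deg r<N,\qquad\max_\Gamma|r|\le\varepsilon .
\]
Take either $\sigma=\psi$ and $|\xi_0|\ge1$, or a circle of radius $|\xi_0|\ge CN$ about the centroid of the zeros. Assume that $|\arg(\xi_0^N/h)|\le2$ on $\Gamma$. Then the zeros of $p$ are simple, and they can be ordered so that, for all $j$ and all integers $n\ge0$,
\[
|z_j^{(t)}-\zeta_j|\le N^{-1}2^{-3^n}\qquad\text{for }t\ge(N/s)\log|\xi_0|+C+n .
\]
On the other hand, $|p(z_j^{(t)})|\ge1$ for $t\le(N/s)\log|\xi_0|-C$.
\end{theorem}
\emph{Proof.} The chart $\psi$ is regular. By the maximum principle, $|r(\Psi(w))|\le\varepsilon\max(1,|e^w|)$. For a large $X$ to be chosen, \eqref{faber} shows that Lemma \ref{entry} applies with $\eta=C(\varepsilon+e^{-X})$. In the case of the circle, the zeros are bounded and the logarithm in its hypothesis is $O(N/|\xi_0|)$. This is at most $\eta$ once $|\xi_0|/N$ is large. The lemma gives the last assertion of the theorem.

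Let $t_0$ be the first time at which $\re W_{t_0}\le X+8$. Then
\[
w_j^{(t_0)}=W_{t_0}+2\pi ij+O(\eta)+o(1).
\]
After a cyclic relabeling, $|\im W|\le\pi$. Choose $\ell_j=\log h(\psi(\omega^j))$ with $|\im(W-\ell_j)|\le2$, so that $|\ell_j-\ell_l|\le C|j-l|/N$. By Rouch\'e's theorem, $P$ has a zero within $O(\varepsilon)+o(1)$ of each $2\pi ij+\ell_j$. This accounts for all the zeros of $p$, and $|\zeta_j-\zeta_l|\ge c|j-l|/N$. We compare the orbit with
\[
\hat w_j^{(m)}=2\pi ij+\ell_j+T^m(W_{t_0}-\ell_j).
\]

Let $\mathcal S$ be the map $w_j\mapsto w_j-1/G_j^0$, where
\[
G_j^0=\frac12\coth\frac{w_j-\ell_j}2-\sum_{l\ne j}\kappa(w_j-w_l).
\]
At $\hat w^{(m)}$, for bounded $m$, the sum is $O(N^{-1}\log N)$. Hence $\mathcal S(\hat w^{(m)})=\hat w^{(m+1)}+o(1)$.

Consider sup-norm balls about the $\hat w^{(m)}$, of a small radius independent of $X$. There the sum is small, and $|e^{w_j}+e^{\ell_j}|\ge c(1+|e^{w_j}|)$. Near $w_j$ we have $P=e^w-e^{\ell_j}+O(\varepsilon(1+|e^w|))+o(1)$. By Lemma \ref{reduce}, a sweep differs from $\mathcal S$ by $O(\varepsilon)+o(1)$ on these balls.

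The Lipschitz constant of $\mathcal S$ on the balls is bounded independently of $X$. It is at most $2$ while $\re W_{t_0}-2m$ exceeds a fixed constant. Indeed, $T(w)=w-2+O(e^{-\re w})$ for $\re w\ge1$, so the points are then close to an exact lattice and the Jacobian of $\mathcal S$ is close to $A$.

Fix a small $\varepsilon_1$. After $m=\frac12\re W_{t_0}+O(1)$ steps all the numbers $T^m(W_{t_0}-\ell_j)$ have modulus at most $\varepsilon_1$, where the $O(1)$ does not depend on $X$. The distance between the two orbits is then at most
\[
C\,2^{X/2}(\varepsilon+e^{-X})+o(1).
\]
We make this less than $\varepsilon_1$ by choosing first $X$, then $\varepsilon$, then $N_0$.

At time $t_0+m=\re W/s+O(1)$, the error $\mathcal D=N\max_j|z_j-\zeta_j|$ is therefore $O(\varepsilon_1)$. By the separation of the zeros, $S_j=O(N\mathcal D)$ in \eqref{local}. So $\mathcal D^+\le C\mathcal D^3$, and the theorem follows if $\varepsilon_1$ is small enough. $\Box$

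\medskip
For example, Aberth's phase $\xi_0^N\in i\mathbb R_+$ is admissible for $z^N-z-3$ and for all its perturbations that are small on the unit circle.

\section{Failure from prescribed starting points}\label{fail}

We use the following result of Grabbel, Srkalovic and Schleicher.

\begin{proposition}[{\cite[Section 3.6 and Table 1]{GSS}}]\label{cycle}
There is a polynomial $q$ of degree $7$, with simple zeros, for which \eqref{EA} has a cycle of period $4$ in $\mathbb C^7$ with the following properties. No coordinate of the cycle is a zero of $q$, and all eigenvalues of the Jacobian of the return map have modulus less than $1$.
\end{proposition}

\begin{theorem}\label{t3}
Let $\sigma(\xi)=\xi+O(1)$ map $|\xi|>1$ conformally onto the exterior of an analytic Jordan curve $\Gamma$, and let $R>1$. There are $C$ and $N_0$ such that, for every $N\ge N_0$ and every $\xi_0$ with $|\xi_0|\ge R$, there is a nonempty open set of monic polynomials of degree $N$ with the following properties.
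\begin{enumerate}
\item The zeros lie within $CN^{-2/3}$ of $\Gamma$, and they are at least $1/(CN)$ apart.
\item The iterates \eqref{EA}--\eqref{start} are defined for all $t$. From some time on, seven of the approximations stay at distance at least $N^{-2/3}/C$ from every zero.
\end{enumerate}
\end{theorem}

We first bend a short arc of $\Gamma$ through a small copy of the zeros of $q$. We then show that a small change of the polynomial controls where the approximations land on the new curve. This control is used to send seven of them into the cycle.

\subsection{The deformed curve}

Rotate the plane so that distinct points among the zeros of $q$ and the coordinates of the cycle have distinct imaginary parts. By interpolation there is a real rational function $\varphi$, without real poles and vanishing at infinity, such that the curve
\[
\mathcal C=\{\varphi(y)+iy:y\in\mathbb R\}
\]
contains the zeros of $q$ and misses the coordinates of the cycle.

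The set $\mathcal C\cup\{\infty\}$ is an analytic Jordan curve on the sphere. Let $\chi$ map the right half-plane conformally onto one side of it, with $\chi(\infty)=\infty$. By reflection, $\chi$ extends univalently to a spherical neighborhood of the closed half-plane. We dilate $u$ and make an affine change of the variable of $q$. Then $\chi(u)=u+O(1/u)$, and $\chi$ is univalent and bi-Lipschitz outside a closed disc contained in $\re u<-3$. Put
\[
\psi(\xi)=\sigma\Big(1+\delta\,\chi\Big(\frac{\xi-1}\delta\Big)\Big).
\]
The argument of $\sigma$ is $\xi+O(\delta)$ on $|\xi|>e^{-2\delta}$. So for large $N$ the map $\psi$ is univalent and uniformly bi-Lipschitz there. On $|\xi|>R^{1/4}$ the argument is $\xi+O(\delta^2)$. Since $N\delta^2\to0$,
\begin{equation}\label{match}
\big(\psi^{-1}(\sigma(\xi))/\xi\big)^N=1+o(1)\qquad\text{uniformly on }|\xi|>R^{1/3}.
\end{equation}

\subsection{Steering the approximations}

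\begin{proposition}\label{steer}
Fix $L\ge1$ and a small $\varepsilon>0$. For all large $N$ and all $|\xi_0|\ge R$ there are a number $b$ with $|b|\le4$, a time $t_*$, and monic polynomials $p_a$ of degree $N$, affine in $a\in\mathbb C^N$, with the following properties. Let $\Psi(w)=\psi(e^{(w+b)/N})$ and $P=e^{-b}p_a\circ\Psi$. If $\|a\|_1\le L$, then
\[
|P(w)-(e^w-1)|\le\varepsilon\qquad\text{for }|\re w|\le1 .
\]
Moreover, the iterates are defined up to time $t_*$ and, after a cyclic relabeling independent of $a$,
\[
|w_j^{(t_*)}-2\pi ij-a_j|\le2\varepsilon\qquad\text{for all }j .
\]
\end{proposition}
\emph{Proof.} We pass the lattice close to the pole $\pi i$ of $T$, where its response to a perturbation is strongly amplified.

\emph{Step 1: a backward orbit.} We have $T(\pi i+x)=\pi i+x-2\coth(x/2)$, and $x-2\coth(x/2)$ increases from $-\infty$ to $\infty$ on $x>0$. So there are points $\Theta_n^0$ on $\im w=\pi$ with
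\[
\Theta_0^0=\pi i,\qquad T(\Theta_{n+1}^0)=\Theta_n^0,\qquad 2n\le\re\Theta_n^0\le2n+O(1).
\]
For a large integer $D$, let $\Theta_0$ be the point near $\pi i$ with $T(\Theta_0)=2\pi iD$. Put $\gamma=\frac12\coth(\Theta_0/2)$, so that $|\gamma|\asymp1/D$. For $n\ge1$ we have $T'(\Theta_n^0)\ne0$, and $T'=1+O(e^{-\re w})$ near these points. Hence the same inverse branches give a backward orbit $\Theta_n=\Theta_n^0+O(\gamma)$, uniformly in $n$.

\emph{Step 2: the linear response.} For $0\le\theta<1$ put
\[
g_\theta(w)=\frac{e^{\theta w}}{e^w-1},\qquad\lambda=1-2\theta(1-\theta),\qquad\tau_n=\tanh\frac{\Theta_n}2,
\]
and define
\begin{align*}
U_n(\theta)&=4\sum_{k>n}\lambda^{k-n-1}\tau_{n+1}^2\cdots\tau_k^2\,g_\theta'(\Theta_k),\\
M(\theta)&=g_\theta'(\Theta_0)-\Big(\frac1{4\sinh^2(\Theta_0/2)}+\frac{\theta(1-\theta)}2\Big)U_0(\theta).
\end{align*}
The series converge geometrically, and $U_{n-1}=\tau_n^2(\lambda U_n+4g_\theta'(\Theta_n))$.

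Let $M^0$ be defined in the same way from the points $\Theta_n^0$. It is analytic near $[0,1)$. For this orbit all the numbers $\tau_n^2$ with $n\ge1$ and all the numbers $g_0'(\Theta_n^0)$ are positive. Thus $M^0(0)=\frac14+\frac14U_0(0)>0$, and the zeros of $M^0$ are isolated.

Choose a finite union $I\subset(0,1)$ of closed intervals, of length greater than $1-\varepsilon/L$, on which $M^0\ne0$. In the rest of the proof, $C$ and $c$ may depend on $I$ and $L$, but not on $D$, $N$ or the integer $n_0$ introduced below. On $I$, for large $D$,
\[
|M|=|M^0+O(\gamma)|\ge c,\qquad|U_n|\le Ce^{-cn},
\]
and $g_\theta=O(e^{-cn})$ within distance $1$ of $\Theta_n$.

Write $a_{j+D}=\sum_{m=0}^{N-1}\hat a_m\omega^{mj}$, so that $|\hat a_m|\le L/N$. Put
\[
r_m=\gamma^2\hat a_m/M(m/N)\quad\text{if }m/N\in I,\qquad r_m=0\quad\text{otherwise}.
\]
Then $\sum|r_m|\le C|\gamma|^2$.

Fix $n_0$ with $e^{-cn_0}\le|\gamma|^4$. Choose $b$ and $t_0$ so that $W-b-t_0s\equiv\Theta_{n_0}$ modulo $2\pi i$. Dividing $z$ and $\xi$ by $e^{b/N}$ replaces $W$ by $W-b$ and leaves the chart regular, so we may assume that $b=0$. We set
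\[
p_a=\phi_N-1+\sum_mr_m\phi_m .
\]
By \eqref{faber}, $P=(e^w-1)(1+\sum_mr_mg_{m/N})+o(1)$. This gives the first assertion for large $D$.

\emph{Step 3: the true orbit.} By \eqref{match}, Lemma \ref{entry} applies with $X=\re\Theta_{n_0}-5$ and $\eta=Ce^{-cn_0}$. After a cyclic relabeling, write $w_j=\Theta_n+2\pi ij+u_j^{[n]}$ at time $t_0+n_0-n$. Then $\|u^{[n_0]}\|_\infty\le Ce^{-cn_0}$ for large $N$. For small $u=u^{[n]}$, Lemma \ref{max} and Taylor's formula give
\begin{equation}\label{expand}
\begin{aligned}
\widetilde G_j={}&\frac12\coth\frac{\Theta_n}2-\frac{u_j}{4\sinh^2(\Theta_n/2)}+\frac14(Au-u)_j\\
&+\sum_mr_mg_{m/N}'(\Theta_n)\omega^{mj}+O\big(\|u\|_\infty^2+|\gamma|^4e^{-2cn}\big)+o(1).
\end{aligned}
\end{equation}
For $n\ge1$ the first term is bounded away from $0$. Lemma \ref{reduce} then gives, with an error of the same form,
\[
u_j^{[n-1]}=\tau_n^2\Big((Au^{[n]})_j+4\sum_mr_mg_{m/N}'(\Theta_n)\omega^{mj}\Big)+\text{error}.
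\]
Let $\rho_n=\max_j|u_j^{[n]}-\sum_mr_mU_n(m/N)\omega^{mj}|$. By the recursion for $U_n$ and the formula for the eigenvalues of $A$,
\[
\rho_{n-1}\le(1+Ce^{-n}+C\rho_n)\rho_n+C|\gamma|^4e^{-2cn}+o(1).
\]
While the sum of the preceding $\rho_n$ is at most $1$, the product of the factors in parentheses is bounded, and so $\rho_n\le C(e^{-cn_0}+|\gamma|^4e^{-2cn})$. For large $D$ these bounds have sum less than $1$ over $0\le n\le n_0$. By downward induction they hold for all such $n$, and $\rho_0=O(\gamma^4)$.

For $n=0$, \eqref{expand} now reads
\[
\widetilde G_j=\gamma+\gamma^2a_j^I+O(\gamma^4),\qquad a_j^I=\sum_{m/N\in I}\hat a_m\omega^{mj}.
\]
By the choice of $I$, $|a_j^I-a_{j+D}|\le\varepsilon$ for large $N$. Since $\gamma$ does not depend on $N$, Lemma \ref{reduce} applies once more. Using $\Theta_0-1/\gamma=2\pi iD$, we obtain
\[
w_j^+=2\pi i(j+D)+a_j^I+O(\gamma)+o(1).
\]
It remains to take $D$ large, then $N$ large, and to relabel $j+D$ as $j$. $\Box$

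\subsection{Proof of Theorem \ref{t3}}

\emph{Step 1: an invariant set.} Let $\Psi(w)=\psi(e^{(w+b)/N})$ with $|b|\le4$. Consider any polynomial whose zeros are
\begin{equation}\label{zeros}
\zeta_l=\Psi(2\pi il+c_l),\qquad|c_l|<1 .
\end{equation}
These polynomials form an open set. They have property 1 of the theorem, and $|\zeta_j-\zeta_l|\ge c|j-l|/N$.

We use the affine coordinate $Z(z)=(z-\sigma(1))/(\delta\sigma'(1))$. For $l=O(d)$ we have $Z(\zeta_l)=\chi(2\pi il/d)+o(1)$. Write the zeros of $q$ as $\chi(iy_\nu)$, $1\le\nu\le7$, and put $j_\nu=\lfloor dy_\nu/(2\pi)\rfloor$ and $J=\{j_1,\dots,j_7\}$. Then $Z(\zeta_{j_\nu})$ tends to the $\nu$th zero of $q$.

By Proposition \ref{cycle} there are an open neighborhood $\mathcal U$ of the cycle and a number $\varepsilon_0>0$ with two properties. First, a sweep for $q$ maps $\mathcal U$ into itself, even if each $F_\nu$ is changed by up to $\varepsilon_0$. Second, the coordinates of the points of $\mathcal U$ lie in a compact set disjoint from $\mathcal C$. For $Z$ in this compact set,
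\begin{equation}\label{away}
|Z-Z(\zeta_l)|\ge c(1+|l|/d)\qquad\text{for all }l .
\end{equation}
For $l=O(d)$ this follows from the above limit, and for larger $l$ from the bi-Lipschitz property.

Let $\mathcal T$ be the open set of configurations such that
\[
(Z(z_{j_\nu}))_\nu\in\mathcal U,\qquad|z_l-\zeta_l|<\varepsilon_1/N\quad(l\notin J).
\]
We claim that $\mathcal T$ is forward invariant if $\varepsilon_1$ is small and $N$ is large. For $l\notin J$ we have $S_l=O(N)$, so \eqref{local} gives $|z_l^+-\zeta_l|\le C\varepsilon_1^2/N$. For $j\in J$ we compute $F_j$ in the coordinate $Z$. By \eqref{away}, the pairs $(\zeta_l,z_l)$ with $l\notin J$ contribute at most
\[
C\sum_l\frac{\varepsilon_1/d}{(1+|l|/d)^2}\le C'\varepsilon_1 .
\]
The remaining terms differ by $o(1)$ from the corresponding expression for $q$. This proves the claim.

\emph{Step 2: entering the invariant set.} Fix a large integer $n$ and put $v_*=\pi i/(2n+2)$. For $v\in\mathbb C^7$ in the polydisc $|v_\nu-v_*|\le|v_*|$, define
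\[
a_{j_\nu}=(2n+1)\pi i,\qquad a_{j_\nu+n}=v_\nu,\qquad a_l=0\ \text{ otherwise}.
\]
Apply Proposition \ref{steer} with $L=7\pi(2n+2)$ and a small $\varepsilon$. By Rouch\'e's theorem, \eqref{zeros} holds for $p_a$ with $c_l=O(\varepsilon)$.

At time $t_*$, the approximation $j_\nu$ lies about halfway between the zeros of index $j_\nu+n$ and $j_\nu+n+1$. For $l\notin J$ we have $|z_l-\zeta_l|\le C(\varepsilon+1/n)/N$ and $S_l=O(N)$, with constants independent of $n$. If $n$ is large and $\varepsilon$ is small, then \eqref{local} gives $|z_l^+-\zeta_l|<\varepsilon_1/N$.

For $j=j_\nu$ we use Lemma \ref{reduce} and the identity $\frac12\coth(w/2)=\sum_l\kappa(w-2\pi il)$. Pairing each zero with its approximation, we get
\begin{equation}\label{gadget}
\Psi'(w_j)F_j=\frac1{(2n+1)\pi i}+\frac1{\pi i}-\frac1{\pi i-v_\nu}+O(\varepsilon)+o(1).
\end{equation}
Here the other six displaced groups contribute $o(1)$, since their distance is of order $d$. The explicit part of \eqref{gadget} is a M\"obius function of $v_\nu$, and its zero is $v_*$.

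Choose points $z_\nu^*$ such that $(Z(z_\nu^*))_\nu$ belongs to the cycle. The condition $z_j^+=z_\nu^*$ reads
\[
\Psi'(w_j)F_j-\frac{\Psi'(w_j)}{z_j-z_\nu^*}=0 .
\]
The second term is $O(1/d)$, because $\Psi'=O(1/N)$ and $|z_j-z_\nu^*|\ge c\delta$. The seven left sides thus define a continuous map on the polydisc. For small $\varepsilon$ and large $N$ it is uniformly close to a product of seven M\"obius maps, each with a simple zero at the center. By Brouwer degree it has a zero.

For this $v$, the orbit lies in $\mathcal T$ at time $t_*+1$. The first $t_*+1$ iterates depend continuously on the polynomial, so the same holds for all nearby polynomials. Property 2 now follows from the invariance of $\mathcal T$ and from \eqref{away}. The constants were chosen in the order $\varepsilon_1,n,\varepsilon,N_0$, and none depends on $\xi_0$. $\Box$

\section{Application to palindromic polynomials}\label{pal}

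Let $\mathcal P(\lambda)=\sum_{j=-k}^kA_j\lambda^j$ with $A_{-j}=A_j^T\in\mathbb C^{n\times n}$ and $A_k$ invertible. Then
\[
\det\mathcal P(\lambda)=\det A_k\cdot p(\lambda+\lambda^{-1})
\]
for a monic polynomial $p$ of degree $N=nk$. The method of \cite{GN} approximates the zeros of this polynomial. We consider the total-step iteration with the starting points
\begin{equation}\label{ellipse}
z_j^{(0)}=\lambda_0\omega^j+(\lambda_0\omega^j)^{-1},\qquad|\lambda_0|=\rho>1 .
\end{equation}

\begin{corollary}
For every $\rho>1$ there is $N_0$ such that, for all $n,k$ with $nk\ge N_0$ and all $\lambda_0$ with $|\lambda_0|=\rho$, the iteration \eqref{EA}, \eqref{ellipse} fails to converge to the zeros of $p$ on a nonempty open set of complex T-palindromic polynomials $\mathcal P$. In particular, it fails with positive probability whenever the free entries of $A_0,\dots,A_k$ have an everywhere positive joint density.
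\end{corollary}
\emph{Proof.} Apply Theorem \ref{t3}, after rescaling, to the ellipse $\Gamma=\{\lambda+\lambda^{-1}:|\lambda|=\sqrt\rho\}$ with $R=\sqrt\rho$. The map $\mathcal P\mapsto p$ is continuous. It is also onto: split $p$ into $n$ monic factors of degree $k$ and take $\mathcal P$ diagonal. So the preimage of the open set of Theorem \ref{t3} is open and nonempty. $\Box$

\begin{remark}
\rm
The Faber polynomials of $\lambda+\lambda^{-1}$ are the Dickson polynomials, defined for $m\ge1$ by $\phi_m(\lambda+\lambda^{-1})=\lambda^m+\lambda^{-m}$. After rescaling, Theorem \ref{t2} covers $p=\phi_N-\varrho^N(h-r)$ for fixed $\varrho>1$, with $\Gamma$ the ellipse of parameter $\varrho$. Under its hypotheses, the start \eqref{ellipse} with $\rho\ge\varrho$ reaches the cubic regime after
\[
\frac{N^2}s\log\frac\rho\varrho+O(N)
\]
Newton corrections. For this class, the linear cost reported in \cite{GN} therefore occurs exactly when $\rho/\varrho=1+O(1/N)$.
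\end{remark}

\section{Conclusions and future work}\label{end}

From a large circle, the total-step Ehrlich--Aberth iteration follows the lemniscates of the polynomial at a rate that depends only on the degree. Both outcomes occur at the end of this descent. The iteration converges on the class of Theorem \ref{t2}, and in large degree it fails on an open set for every prescribed circle or ellipse. Several questions remain.
\begin{enumerate}
\item We have not estimated the degree $N_0$ in Theorem \ref{t3} or the probability of failure. The theorem rules out almost sure convergence, but it does not say that failures are frequent. It is open whether their probability tends to $0$ for random polynomials as $N\to\infty$.
\item Theorem \ref{t1} stops before the outermost critical lemniscate. For a polynomial with real zeros, the curves $p\in i\mathbb R_+$ selected by Aberth's phase avoid all critical points. We do not know whether the iteration always converges in this case.
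\item Gauss--Seidel updating breaks the cyclic symmetry on which our estimates rest. This variant, and starting rules that depend on the coefficients such as the Newton polygon rule of \cite{BF}, need a separate analysis.
\end{enumerate}

\end{document}
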